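# The Value of Cross-Rack Bandwidth in Hierarchical Coded Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical system of Park et al., each submaster hears from $k_1$ of its $n_1$ workers, and the master hears from $k_2$ submasters. Suppose that a matrix product is split along its inner dimension into $p$ block products. Concatenated MatDot codes achieve $p\approx k_1k_2/4$ with one matrix per submaster, while forwarding all results achieves $p\approx k_1k_2/2$. We ask what $\ell$ matrices per submaster can achieve. We consider linear codes that exist for every number of groups, and let $k_2\to\infty$. With $s=n_1-k_1\ge1$, we prove that $p/(k_1k_2)$ is asymptotically at most $\frac{n_1}{k_1}F\big(\frac{\ell}{\ell+s}\big)$, where $F$ is the value of an explicit optimization over finite sequences. We construct codes that meet this bound when $\ell$ and $s$ grow proportionally and $s=o(k_1)$. In this regime, extra bandwidth gives no first-order gain until $\ell/s$ exceeds $(\sqrt{17}-3)/2$. The optimum is $3/10$ at $\ell=s$, and it approaches $1/2$ only as $\ell/s\to\infty$.

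## I. Introduction

Coded computation adds redundant subtasks to a job so that slow workers can be ignored [1]. Park et al. [2] adapted it to multi-rack clusters, where links between racks are the scarce resource. Their workers form $n_2$ groups of size $n_1$. Each submaster decodes an inner code from $k_1$ results, and the master decodes an outer code from $k_2$ groups.

In the tasks of [2], the output is divided among the workers. A decoded message is then as large as the $k_1$ results behind it, so decoding saves no cross-rack traffic. The situation changes when $\mathbf A=[\mathbf A_1;\dots;\mathbf A_p]$ and $\mathbf B=[\mathbf B_1;\dots;\mathbf B_p]$ are split so that
$$\mathbf A^T\mathbf B=\sum_{u=1}^p\mathbf A_u^T\mathbf B_u .$$
Now every worker's result is as large as the whole product, and decoding cuts the traffic by a factor of $k_1$. This saving has a price. The best linear code for this task, the MatDot code, needs $2p-1$ results [3], [4], and a concatenated scheme pays the factor of two at both levels.

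A submaster need not decode, however. It can send any $\ell$ combinations of its results, chosen according to which workers replied. How much bandwidth does it take to recover the second factor of two?

### A. Contribution

We study linear codes that exist for every $n_2$, as polynomial codes do. Their best efficiency $\eta$ is the upper limit of $p/(k_1k_2)$ as $k_2\to\infty$. Let $s=n_1-k_1\ge 1$.

- For all $n_1,k_1,\ell$, we prove $\eta\le\frac{n_1}{k_1}F\big(\frac{\ell}{\ell+s}\big)$, with $F$ defined in (6).
- We give a matching construction when $\ell,s\to\infty$ proportionally and $s=o(k_1)$.
- We find $F$ in closed form for $\ell\le s$, and bound it for larger $\ell$.

In the matching regime, the relevant resource is therefore bandwidth per *straggler*, not per worker. At every code rate, the upper bound shows that decoding at the submasters, as in [2], is asymptotically optimal in this class whenever $\ell\le0.56s$ and $\ell=o(k_1)$.

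### B. Related Work

The closest results are the one-level construction and converse of [3], [4]. They give the two schemes above, but the converse does not account for limited uplinks. Kim et al. [5] optimize latency for heterogeneous groups. Communication–computation trade-offs are known for gradient coding [6], including tree and relay versions [7], [8]. Those workers hold uncoded data, so the factor of two studied here does not arise. MatDot codes with locality appear in [9], building on [10]. We know of no earlier bound that separates the two-level problem from the one-level problem.

Several steps below adapt known ideas. Lemma 6 refines the device of [4], in which each input is made to vanish on part of the workers. Lemma 1 is an analogue, for varying ratios, of the regular commutative graphs of Petridis [11]. The operators (3) imitate the classical distraction of monomial ideals. Lemma 3 combines Flanders' maximal-rank argument with the Wronskian argument of Cartan's second main theorem.

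### C. Notations

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. For linear functionals $\phi,\psi$, the bilinear form $\phi\otimes\psi$ maps $(\mathbf a,\mathbf b)$ to $\phi(\mathbf a)\psi(\mathbf b)$. A *generic* choice is one outside a proper algebraic subset. Codes are over $\mathbb R$.

## II. Hierarchical Coded Matrix Multiplication

### A. System Model

Worker $j$ of group $i$ multiplies one linear combination of the $\mathbf A_u^T$ by one linear combination of the $\mathbf B_u$. We identify its result with a form $\phi_{ij}\otimes\psi_{ij}$ on $\mathbb R^p\times\mathbb R^p$, and the desired product with $T(\mathbf a,\mathbf b)=\mathbf a^T\mathbf b$. For $\mathbf x\in\mathbb R^{n_1}$, put
$$\Phi_i(\mathbf x)=\sum_jx_j\,\phi_{ij}\otimes\psi_{ij}.$$

A *pattern* is a set $E\subseteq[n_1]$ of $s$ stragglers. A submaster knows only its own pattern. Under pattern $E$, submaster $i$ reports $E$ and sends $\ell$ linear combinations of its results. Their coefficient vectors vanish on $E$ and span a space $M_{i,E}$. We require
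$$T\in\sum_{i\in K}\Phi_i(M_{i,E_i})\tag{1}$$
for every set $K$ of $k_2$ groups and all patterns $E_i$. Any form of rank $p$ can serve as $T$, after restricting the inputs and changing bases.

Let $p^*$ be the largest $p$ for which a code exists for every $n_2\ge k_2$. Define
$$\eta(n_1,k_1,\ell)=\limsup_{k_2\to\infty}\frac{p^*}{k_1k_2}.$$
Concatenated MatDot codes have $\ell=1$ and $p=\lceil k_1/2\rceil\lceil k_2/2\rceil$, so $\eta\ge1/4$.

A toy example shows why pattern-dependent messages matter. Take $(n_1,k_1)=(3,2)$ and $\ell=1$, with groups $i=0,\dots,p$. Put $\mathbf C_u=\mathbf A_u^T\mathbf B_u$, where blocks with index $0$ or $p+1$ are zero. Worker $j$ of group $i$ computes $(\mathbf A_i+j\mathbf A_{i+1})^T(\mathbf B_i+j\mathbf B_{i+1})$. From workers $j$ and $j'$, the submaster cancels the cross term and sends $\mathbf C_i-jj'\mathbf C_{i+1}$. If one group is missing, the master solves for the $\mathbf C_u$ from both ends. Thus $p=k_2$, although this code has only $n_2=k_2+1$ groups.

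### B. Proposed Coding Scheme

For $g\in(0,1]$, a *$g$-chain* consists of positive numbers $\alpha_1\le\dots\le\alpha_m$ and $\beta_1\ge\dots\ge\beta_m$ with
$$\alpha_j+\beta_j\le1\quad(j\le m),\qquad\alpha_j+\beta_{j+1}\le g\quad(j<m).$$

We encode the inputs as polynomials in the group index, of degrees about $\alpha_jk_2$ and $\beta_jk_2$. Products of degree $(\alpha_j+\beta_j)k_2$ carry the target. Products of the lower degree $(\alpha_j+\beta_{j+1})k_2$ are cheaper to deliver, and they let the master compensate for the stragglers. The same workers must supply both kinds, which the next lemma makes possible.

**Lemma 1.** Let $\rho_1\ge\dots\ge\rho_m>0$. There are a real space $\mathcal N=\mathcal N_0\oplus\dots\oplus\mathcal N_m$ and commuting operators $R_1,\dots,R_r$ on it, mapping $\mathcal N_{j-1}$ into $\mathcal N_j$ and $\mathcal N_m$ to zero, with the following properties. Writing $\nu_j=\dim\mathcal N_j$, each $\nu_j/\nu_{j-1}$ is as close to $\rho_j$ as desired, and
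$$\dim\sum_kR_kW\ge\frac{\nu_j}{\nu_{j-1}}\dim W\quad\text{for all subspaces }W\subseteq\mathcal N_{j-1}.\tag{2}$$

*Proof:* The proof is in Appendix A. ∎

**Operators.** Fix a $g$-chain and apply the lemma with $\rho_j=\beta_j/\alpha_j$. Let $\mathcal Z$ have a basis indexed by $\mathbf u\in\mathbb Z_{m+1}^r$. Let $S_k$ increase $u_k$ by one, and let $\Theta_k$ multiply by $u_k\in\{0,\dots,m\}$. On $\mathcal N\otimes\mathcal Z$, of dimension $n$, define
$$D_k=R_k\otimes S_k+I\otimes\Theta_k.\tag{3}$$
These operators commute. On each invariant subspace $\bigoplus_j\mathcal N_j\otimes S_k^j\mathbf u$, the operator $D_k$ is block triangular with distinct scalar diagonal blocks, so it is diagonalizable over $\mathbb R$. Hence there are rank-one projections $\Pi_1,\dots,\Pi_n$ with $\sum_\omega\Pi_\omega=I$ and $D_k=\sum_\omega\theta_{k\omega}\Pi_\omega$.

**Evaluation points.** Assume that $\ell>r$ and $J:=\lfloor n_1/n\rfloor>2(s+\ell)$. Put $P(y)=\prod_{j=1}^J(y-j)$ and $\Lambda_0(f)=\sum_{j=1}^Jf(j)/P'(j)$. If $w$ is a small polynomial of degree below $s$, then $P+w$ has $J$ simple real roots, and
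$$\Lambda_0(f)=\sum_{(P+w)(y)=0}\frac{f(y)}{(P+w)'(y)}\qquad\text{for }\deg f<2J-s.\tag{4}$$
Indeed, $f/(P+w)-f/P=O(y^{-2})$, so its residues sum to zero.

**Encoding.** The inputs are the coefficients of vector polynomials $\mathbf a=\sum_{j=1}^m\mathbf a_j(x,y)$ and $\mathbf b=\sum_{j=1}^m\mathbf b_j(x,y)$, of $y$-degree below $J-s-\ell$. Here:

- $\mathbf a_j$ takes values in $\mathcal N_j\otimes\mathcal Z$ and has $x$-degree below $\lfloor\alpha_jk_2\rfloor$;
- $\mathbf b_j$ takes values in $\mathcal N_{j-1}\otimes\mathcal Z$ and has $x$-degree below $\lfloor\beta_jk_2\rfloor$.

For each group $i$ and each $\omega\in[n]$, choose a small polynomial $w_{i\omega}$ of degree below $s$. Assign one worker to each root $y$ of $P+w_{i\omega}$, and call $y$ its *node*. This worker computes the rank-one form
$$h=\frac{\mathbf a(i,y)^T\Pi_\omega\mathbf b(i,y)}{(P+w_{i\omega})'(y)}.$$
Any remaining workers are idle.

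Put $t=\ell-r+s$. With $\Lambda_0$ acting on $y$, define
$$H_e(x)=\Lambda_0(y^e\mathbf a^T\mathbf b)\quad(0\le e<t),\qquad G_k(x)=\Lambda_0(\mathbf a^TD_k\mathbf b)\quad(k\in[r]).$$
The chain conditions give $\deg H_e<gk_2$ and $\deg G_k<k_2$. By (4), sums over the workers of group $i$ satisfy
$$\sum y^eh=H_e(i),\qquad\sum\theta_{k\omega}h=G_k(i).\tag{5}$$
The target is $T=\sum_k\Lambda_k(G_k)$, for generic linear functionals $\Lambda_1,\dots,\Lambda_r$.

**Messages.** By discarding results if necessary, assume that exactly $s$ active workers straggle. We will ensure that their nodes are distinct. Let $q$ be the monic polynomial with these nodes as roots. Let $q_k$, of degree below $s$, take the value $\theta_{k\omega}$ at the node of each straggler, where $\omega$ is that straggler's index. The submaster sends
$$\sum y^eq(y)h\quad(0\le e<\ell-r),\qquad\sum\big(\theta_{k\omega}-q_k(y)\big)h\quad(k\in[r]).$$
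None of these $\ell$ combinations involves a straggler.

**Decoding.** By (5), messages of the first kind are linear equations in the coefficients of the $H_e$. Once the master has solved them, messages of the second kind give $G_k(i)$ for $k_2$ values of $i$. Interpolation then gives the $G_k$, and hence $T$.

## III. Efficiency Analysis

For a chain, put $z_0=1$ and $z_j=z_{j-1}\beta_j/\alpha_j$. Both of our bounds are expressed through
$$F(g)=\sup_{g\text{-chains}}\frac{\sum_{j=1}^mz_j\alpha_j}{\sum_{j=0}^mz_j},\tag{6}$$
where the length $m\ge1$ is free. We call the ratio in (6) the *value* of the chain.

**Lemma 2.** $F$ is nondecreasing and continuous on $(0,1]$, and
$$g/2\le F(g)\le g/2+(1-\sqrt g)^2.$$
For $g\le1/2$,
$$F(g)=\max\Big\{\frac14,\ \frac{g(2-g)}{2+g}\Big\}.$$

*Proof:* The proof is in Appendix B. ∎

### A. Lower Bound

The rank of the target is controlled by the following lemma.

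**Lemma 3.** Let $R_1,\dots,R_r:\mathbb R^\nu\to\mathbb R^{\nu'}$ satisfy $\dim\sum_kR_kW\ge(\nu'/\nu)\dim W$ for all subspaces $W$. Let $\mathbf a(x)$ and $\mathbf b(x)$ range over vector polynomials of degrees below $d$ and $d'$. For generic $\Lambda_k$, the form $\sum_k\Lambda_k(\mathbf a^TR_k\mathbf b)$ has rank $(1-o(1))\min\{\nu'd,\nu d'\}$ as $d,d'\to\infty$.

*Proof:* The proof is in Appendix C. ∎

**Theorem 1.** Along any sequence of parameters with $\ell\to\infty$, $\ell/(\ell+s)\to g\in(0,1)$ and $s/k_1\to0$, we have $\liminf\eta\ge F(g)$.

*Proof:* Fix $g'<g$ and use the proposed scheme with a $g'$-chain. Then $r$ and $n$ are constants and $s+\ell=o(J)$. Far enough along the sequence, $(t-s)/t>g'$. Fix such parameters and let $k_2$ be large.

*Decodability.* Fix $k_2$ groups and their patterns. The matrix of the equations for the $H_e$ depends polynomially on the $sk_2$ straggler nodes. We first show that it has full column rank for some values of these nodes.

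Write $H_e(x)=\sum_{c=1}^tc^eH^{(c)}(x)$, which is an invertible change of unknowns. If the straggler nodes of group $i$ are $s$ points of $[t]$, its equations reveal $H^{(c)}(i)$ for the other $t-s$ points $c$. Choose those points cyclically across the groups. Each $H^{(c)}$ is then revealed at least $\lfloor(t-s)k_2/t\rfloor\ge g'k_2$ times, which determines it.

Thus full rank and distinctness of the nodes hold outside the zero set of a nonzero polynomial. A perturbation $\delta w$ moves a root $y$ of $P+w$ by $-\delta w(y)/(P+w)'(y)$ to first order. Since $\delta w$ can take arbitrary values at any $s$ roots, the map from the $w_{i\omega}$ to the straggler nodes is a submersion. The bad choices of the $w_{i\omega}$ are therefore nowhere dense. For any $n_2$ there are finitely many sets of groups and patterns, so one choice serves them all.

*Rank.* The form $T$ pairs $\mathbf a_j$ only with $\mathbf b_j$ and $\mathbf b_{j+1}$. Its rank is therefore at least the sum of the ranks of the $(\mathbf a_j,\mathbf b_j)$ blocks. Each block is the tensor product of two forms.

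The first is the pairing $\Lambda_0(ff')$ in $y$. It is nondegenerate on polynomials of degree below $J$, so its restriction has rank at least $J-2(s+\ell)$.

The second is $\sum_k\Lambda_k\big(\mathbf a_j^T(R_k\otimes S_k)\mathbf b_j\big)$. Diagonalizing the $S_k$ over $\mathbb C$ splits it into $(m+1)^r$ forms as in Lemma 3, with the $\Lambda_k$ scaled by roots of unity. This scaling does not change the generic rank. Hence, as $k_2\to\infty$,
$$\frac{p^*}{k_2}\ge(1-o(1))(J-2s-2\ell)(m+1)^r\sum_{j=1}^m\min\{\nu_j\alpha_j,\nu_{j-1}\beta_j\}.$$

Along the sequence, $k_1\sim J(m+1)^r\sum_j\nu_j$. By Lemma 1, $\nu_j/\nu_0$ can be made arbitrarily close to $z_j$, so $\liminf\eta$ is at least the value of the chain. Take the supremum over chains and let $g'\to g$. ∎

### B. Upper Bound

We first make the groups interchangeable. The *design* of a group is the list of its functionals $\phi_{ij},\psi_{ij}$ and of its message vectors for all patterns.

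**Lemma 4.** Suppose that a code with parameter $p$ exists for every $n_2$. Then, over some infinite field, there is such a code with infinitely many groups in which every permutation of the designs is induced by a field automorphism.

*Proof:* The $k_2$-tuples of designs satisfying (1) form a constructible set, defined by rank conditions. By the compactness theorem, over some algebraically closed field there is an infinite sequence of designs in which every tuple with distinct indices satisfies (1).

Let $\mathcal X$ be a minimal Zariski-closed set containing infinitely many terms. It is irreducible, and any infinitely many of its terms are dense in it. Arguing one coordinate at a time, the tuples of these terms with distinct indices are dense in $\mathcal X^{k_2}$. A dense constructible set contains the generic point. Independent generic points of $\mathcal X$ therefore form the required code, over the field they generate. ∎

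From now on we use this code. Dimensions defined from it are unchanged when groups are permuted, a fact we call *symmetry*. Set
$$N_0=k_2+(n_1+1)\binom{n_1}{s},\qquad v=\Big\lfloor\frac{\ell N_0+1}{\ell+s}\Big\rfloor+1.$$
Then $v/k_2\to\ell/(\ell+s)<1$, so we may assume $v\le k_2$.

A *relation* on a set $K$ of groups is a family $(\mathbf x_i)_{i\in K}$ with $\sum_i\Phi_i(\mathbf x_i)=0$. Fix $K$ of size $v$ and $i\in K$. Let $U\subseteq[n_1]$ be the union of the supports of $\mathbf x_i$ over all relations on $K$. By symmetry, $U$ depends on neither $K$ nor $i$. The bandwidth constraint enters only through the next lemma.

**Lemma 5.** For any $k_2$ groups, $T$ lies in the span of the results of their workers with positions in $U$.

*Proof:* The proof is in Appendix D. ∎

Let $r_A(u)$ be the dimension spanned by the $\phi_{ij}$, $j\in U$, of $u$ groups, and put $a(u)=r_A(u)-r_A(u-1)$. Define $r_B$ and $b$ from the $\psi_{ij}$ in the same way. By submodularity, $a$ and $b$ are nonincreasing. They are at most $n_1$, and by Lemma 5 each sums to $p$.

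**Lemma 6.** For positive integers $u,u'$,
$$a(u)+b(u')\le n_1\qquad\text{if }u+u'>v,\tag{7}$$
$$p\le[r_A(u)-u\,a(u)]+[r_B(u')-u'b(u')]\qquad\text{if }u+u'=k_2+2.\tag{8}$$

*Proof:* For a set $G$ of groups, let $\mathcal A_G$ be the common kernel of their $\phi_{ij}$, $j\in U$. Let $\mathcal B_G$ be the common kernel of their $\psi_{ij}$, $j\in U$.

For (7), monotonicity lets us assume $u+u'=v+1$. Take disjoint sets $G,H$ of sizes $u-1,u'-1$, and one more group $i$. All relations on these $v$ groups are supported in $U$. Since the field is infinite, one of them has $x_{ij}\ne0$ for all $j\in U$. On $\mathcal A_G\times\mathcal B_H$ it reads
$$\sum_{j\in U}x_{ij}\phi_{ij}(\mathbf a)\psi_{ij}(\mathbf b)=0.$$
The vectors $(\phi_{ij}(\mathbf a))_{j\in U}$ and $(\psi_{ij}(\mathbf b))_{j\in U}$ range over spaces of dimensions $a(u)$ and $b(u')$. These spaces are orthogonal under a nondegenerate form, so $a(u)+b(u')\le|U|$.

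For (8), take disjoint $G,H$ of sizes $u,u'$. By Lemma 5, $T$ vanishes on $\mathcal A_{G\setminus i}\times\mathcal B_{H\setminus i'}$ for all $i\in G$ and $i'\in H$. It therefore vanishes on
$$\Big(\sum_{i\in G}\mathcal A_{G\setminus i}\Big)\times\Big(\sum_{i'\in H}\mathcal B_{H\setminus i'}\Big).$$
The $u$ quotients $\mathcal A_{G\setminus i}/\mathcal A_G$ have dimension $a(u)$. They are independent, because among the groups in $G$ only group $i$ sees the $i$th quotient. So the first factor has codimension $r_A(u)-u\,a(u)$, and likewise for the second. The rank of $T$ is at most the sum of the two codimensions. ∎

**Theorem 2.** For all $n_1>k_1\ge1$ and $\ell\ge1$,
$$\eta(n_1,k_1,\ell)\le\frac{n_1}{k_1}F\Big(\frac{\ell}{\ell+s}\Big).$$

*Proof:* Appendix E derives this from (7) and (8). ∎

### C. Evaluation of Bounds

Let $\lambda_0=(\sqrt{17}-3)/2\approx0.5616$. The two expressions in the closed form of Lemma 2 agree at $g=\lambda_0/(1+\lambda_0)$.

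**Corollary 1.**

(a) If $s\to\infty$, $s/k_1\to0$ and $\ell/s\to\lambda\in(0,\infty)$, then $\eta\to F\big(\frac{\lambda}{1+\lambda}\big)$.

(b) For all parameters with $1\le\ell\le\lambda_0s$, we have $\frac14\le\eta\le\frac14+\frac{\ell}{2k_1}$.

*Proof:* Part (a) combines the two theorems. For (b), keep only $k_1+s'$ workers per group, where $s'=\lceil\ell/\lambda_0\rceil\le\min\{s,2\ell\}$. Then apply Theorem 2 and Lemma 2. ∎

**Table I.** Limiting efficiency in the regime of Corollary 1(a).

| $\ell/s$ | at most $\lambda_0$ | $3/4$ | $1$ | $4$ | $9$ |
|---|---|---|---|---|---|
| $\eta$ | $1/4$ | $33/119$ | $3/10$ | in $[0.400,0.412]$ | in $[0.450,0.453]$ |

In this regime each submaster sends a vanishing fraction of what it receives. Even so, nine matrices per straggler give 90% of the efficiency of full forwarding. At the other extreme, with one matrix per submaster and $s\ge2$, no code in our class improves on the efficiency $1/4$ by more than $1/(2k_1)$.

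Some assumption on $n_2$ is necessary. The toy example has efficiency $1/2$ with $n_2=k_2+1$, whereas Theorem 2 gives $\eta(3,2,1)\le0.45$. We have not determined the trade-off at a fixed ratio $n_2/k_2$, or in general when $\ell$ and $s$ are both proportional to $k_1$. The construction has large constants, and we make no claim about its numerical stability.

## Appendix A: Proof of Lemma 1

Put $\rho_{m+1}=\min\{1,\rho_m\}$, $q_0=1/\rho_{m+1}$, and $q_i=\rho_i/\rho_{i+1}$ for $i\in[m]$. All $q_i$ are at least one. For a large integer $L$, take $\lfloor L\ln q_i\rfloor$ coordinates of type $i$, for $0\le i\le m$. At level $j$, a coordinate of type $i\ge1$ ranges over the integers in $[0,L+\min\{i,j\})$, and one of type $0$ ranges over those in $[j,L)$.

Let $\Omega_j$ be the resulting box, and let $\mathcal N_j$ have basis $\Omega_j$. As $L\to\infty$,
$$\nu_j/\nu_{j-1}\to q_j\cdots q_m/q_0=\rho_j.$$

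For each zero-one vector $\mathbf c$, let $R_{\mathbf c}$ send $\mathbf x\in\Omega_{j-1}$ to $\mathbf x+\mathbf c\in\Omega_j$, or to zero if that point is outside $\Omega_j$. To show that these operators commute, it suffices to check that $\mathbf x\in\Omega_{j-1}$ and $\mathbf x+\mathbf c+\mathbf c'\in\Omega_{j+1}$ imply $\mathbf x+\mathbf c\in\Omega_j$. For a coordinate of type $i\ge j$, this follows from the first hypothesis. For the other types, it follows from the second.

If $\xi$ is uniform on $[0,1)$, then $\lfloor\xi(d+1)\rfloor-\lfloor\xi d\rfloor\in\{0,1\}$ for every positive integer $d$. Using this independently in each coordinate, we can couple uniform points of $\Omega_{j-1}$ and $\Omega_j$ so that the second minus the first is a zero-one vector. Hence any $\Gamma\subseteq\Omega_{j-1}$ has at least $|\Gamma|\nu_j/\nu_{j-1}$ neighbors $\mathbf x+\mathbf c$ in $\Omega_j$.

Let $\Gamma$ be the set of lexicographic leading points of vectors in $W$, so that $|\Gamma|=\dim W$. Every neighbor of $\Gamma$ is a leading point of a vector in some $R_{\mathbf c}W$. This proves (2). ∎

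## Appendix B: Proof of Lemma 2

Monotonicity is clear. Scaling a chain by $c\le1$ gives $F(cg)\ge cF(g)$, and continuity follows. Constant chains with $\alpha_j=\beta_j=g/2$ and $m\to\infty$ give $F(g)\ge g/2$.

Since $z_j\alpha_j=z_{j-1}\beta_j$, every chain satisfies
$$2\sum_{j=1}^mz_j\alpha_j\le g\sum_{j=0}^mz_j+z_0(\beta_1-g)+z_m(\alpha_m-g).$$
If $\beta_1>g$, then
$$z_0(\beta_1-g)\le z_1(1-\beta_1)(1-g/\beta_1)\le z_1(1-\sqrt g)^2.$$
Likewise, the last term is at most $z_{m-1}(1-\sqrt g)^2$. This gives the general upper bound.

Now let $g\le1/2$, and let $\theta\in[\frac14,\frac3{10}]$ be the claimed value. It is attained by the chain $\alpha_1=\beta_1=\frac12$, or by the chain $\alpha=(\frac g2,1-\frac g2)$, $\beta=(1-\frac g2,\frac g2)$.

For the converse, put $f(x)=\max\{\frac12,1-\frac{\theta}{1-x}\}$ on $[0,\frac12]$, and $f(x)=1-f(1-x)$ on $[\frac12,1]$. This function is nonincreasing, so $f(\alpha_j)+f(\beta_j)\ge1$. With $c(x)=xf(x)$,
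$$\sum_jz_j\alpha_j\le\sum_j\big(z_jc(\alpha_j)+z_{j-1}c(\beta_j)\big).$$
It therefore suffices to show that $c\le\theta$, and that $c(x)+c(y)\le\theta$ whenever $x+y\le g$.

Let $q(x)=x-\theta x/(1-x)$. On $[\frac12,1]$ we have $c(x)=\min\{x/2,\theta\}$. On $[0,\frac12]$ we have $c(x)=\max\{x/2,q(x)\}$, which is at most $\theta$ because $x(1-x)\le\frac14\le\theta$.

Now let $x+y\le g$. Suppose first that one of $f(x),f(y)$ equals $\frac12$, say $f(y)$. Then $y\ge1-2\theta$ and $x\le2\theta-\frac12$, so
$$c(x)+c(y)\le x+y/2\le\tfrac14+x/2\le\theta.$$
Otherwise $c(x)+c(y)=q(x)+q(y)$. Since $q$ is concave, and increasing on $[0,\frac14]$, this is at most $2q(g/2)$. Finally, $2q(g/2)\le\theta$ is equivalent to $\theta\ge g(2-g)/(2+g)$. ∎

## Appendix C: Proof of Lemma 3

Let $\mathcal R$ be the span of the $R_k$, and put $\gamma=\nu'/(\nu+\nu')$. For a subspace $Q\subseteq\mathbb R^\nu\oplus\mathbb R^{\nu'}$ of dimension $e$ and for $Y\in\mathcal R$, let $c(Q,Y)$ be the rank of $(\mathbf b,\mathbf v)\mapsto\mathbf v-Y\mathbf b$ on $Q$.

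Suppose that $Y$ attains the maximal rank $c$. The kernel projects injectively onto a subspace $W\subseteq\mathbb R^\nu$ of dimension $e-c$. Every $Y'\in\mathcal R$ maps $W$ into the image, since otherwise $Y+\epsilon Y'$ would give a larger rank for small $\epsilon\ne0$. Hence $c\ge(\nu'/\nu)(e-c)$, that is, $c\ge\gamma e$.

The $Y$ giving smaller rank are zeros of a nonzero polynomial of degree at most $\nu'$. Let $N_1$ be the dimension of the space of such polynomials on $\mathcal R$. For generic $Y_1,\dots,Y_N$, no nonzero polynomial in this space vanishes at $N_1$ of them. Thus, for all $Q$ simultaneously,
$$\sum_ic(Q,Y_i)\ge(N-N_1)\gamma e.\tag{9}$$

Fix $\epsilon>0$. By decreasing $d'$ if necessary, it suffices to exhibit a form of rank $\nu d'$ when $\nu d'\le(1-\epsilon)\nu'd$ and $d$ is large. Put $w=\lfloor(d+d')/N\rfloor$ and $Z(x)=\prod_{i=1}^N(x-i)^w$. The form
$$\sum_{i=1}^N\operatorname{Res}_{x=i}\frac{\mathbf a^TY_i\mathbf b}{Z}$$
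has the required shape.

Suppose that $\mathbf b\ne0$ is in its kernel. Choose $\mathbf v$ of degree below $Nw$ with $\mathbf v\equiv Y_i\mathbf b\pmod{(x-i)^w}$ for every $i$. The residues of $x^j\mathbf v/Z$ sum to zero for all $0\le j<d$, so $\deg\mathbf v<Nw-d\le d'$.

Let $Q$ be spanned by the coefficient vectors of $(\mathbf b,\mathbf v)$. The coordinates of $(\mathbf b,\mathbf v)$ in a basis of $Q$ are $e$ linearly independent polynomials. Their Wronskian is nonzero and has degree below $ed'$. At $x=i$, there are $c(Q,Y_i)$ independent combinations of them that vanish to order at least $w$. The Wronskian therefore vanishes there to order at least $c(Q,Y_i)(w-e)$. By (9),
$$d'>(N-N_1)\gamma(w-\nu-\nu').$$
Taking $N$ large and then $d$ large makes the right side $(1-o(1))\gamma(d+d')$. This contradicts $\nu d'\le(1-\epsilon)\nu'd$. ∎

## Appendix D: Proof of Lemma 5

Which pattern is worst for one group depends on the patterns of the others. We choose them simultaneously by a fixed-point argument.

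Reserve a group $0$ and, for each pattern $E$, a separate infinite list of groups. Given nonnegative integers $\mathbf c=(c_E)$, assign pattern $E$ to the first $c_E$ groups of its list. Let $V(\mathbf c)$ be the space of $\mathbf x$ for which $\Phi_0(\mathbf x)$ lies in the span of $T$ and the messages of these groups. It increases with $\mathbf c$. Let $\rho(\mathbf c)$ and $\rho_E(\mathbf c)$ be the dimensions of its projections to the positions $[n_1]\setminus U$ and $E\setminus U$, respectively. Clearly $\rho_E\le\min\{s,\rho\}$.

For real $\boldsymbol\pi\ge0$ with $\sum_E\pi_E=k_2$, define
$$f_E(\boldsymbol\pi)=\int_0^{n_1+2}\rho_E(\lfloor\boldsymbol\pi+\tau\mathbf 1\rfloor)\,d\tau.$$
Monotonicity and a shift of $\tau$ give $|f_E(\boldsymbol\pi)-f_E(\boldsymbol\pi')|\le s\|\boldsymbol\pi-\boldsymbol\pi'\|_\infty$. Apply Kakutani's theorem to the map sending $\boldsymbol\pi$ to the face of the simplex spanned by the patterns that maximize $f_E(\boldsymbol\pi)$. We obtain $\boldsymbol\pi$ such that every $E$ with $\pi_E>0$ is a maximizer.

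As $\tau$ grows, the projections of $V(\lfloor\boldsymbol\pi+\tau\mathbf 1\rfloor)$ to $[n_1]\setminus U$ form an increasing sequence of linear codes. They have nested information sets. The first $s$ positions to enter these sets, padded if necessary, form a pattern attaining $\min\{s,\rho\}$ for every $\tau$. Consequently, every $E$ with $\pi_E>0$ satisfies
$$\rho_E=\min\{s,\rho\}\tag{10}$$
for almost every $\tau$. By right-continuity, (10) holds at $\mathbf c_\tau=\lfloor\boldsymbol\pi\rfloor+\tau\mathbf 1$ for $\tau=0,\dots,n_1+1$.

Since $\dim V\le n_1$, some $\tau\in[n_1+1]$ has $V(\mathbf c_{\tau-1})=V(\mathbf c_\tau)$. Consider the $N\le N_0$ groups specified by $\mathbf c_\tau$, with patterns $E_i$. Call group $i$ *selected* if $\pi_{E_i}>0$. As $\tau\ge1$, at least $k_2$ groups are selected.

Let $V_i$ be the space of $\mathbf x$ for which $\Phi_i(\mathbf x)$ lies in the span of $T$ and the messages of the other $N-1$ groups. Their pattern counts lie between $\mathbf c_{\tau-1}$ and $\mathbf c_\tau$. By symmetry, the coordinate projections of $V_i$ have the same dimensions as those of $V(\mathbf c_\tau)$.

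Suppose that $\rho(\mathbf c_\tau)>s$, and take a set $K$ of $v$ selected groups. For $i\in K$, (10) shows that $E_i$ is disjoint from $U$ and that $V_i$ projects onto all coordinates in $E_i$. So for every $i\in K$ and $j\in E_i$ there is an identity
$$\sum_{i'}\Phi_{i'}(\mathbf x_{i'})=\sigma T,$$
in which $\mathbf x_i$ restricts on $E_i$ to the $j$th unit vector, and $\mathbf x_{i'}\in M_{i',E_{i'}}$ for $i'\ne i$. On the straggler positions of $K$, these $sv$ identities restrict to the standard basis.

The definition of $v$ gives $sv>\ell(N-v)+1$. Hence a nontrivial combination of the identities has $\sigma=0$ and vanishes outside $K$. This is a relation on $v$ groups that is nonzero at a position outside $U$, a contradiction.

Therefore $\rho(\mathbf c_\tau)\le s$. By (10), for selected $i$, a vector of $V_i$ that vanishes on $E_i$ is supported in $U$. Apply (1) to $k_2$ selected groups to write $T=\sum_i\Phi_i(\mathbf x_i)$ with $\mathbf x_i\in M_{i,E_i}$. Each $\mathbf x_i$ lies in $V_i$ and vanishes on $E_i$, so it is supported in $U$. Symmetry extends the conclusion to any $k_2$ groups. ∎

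## Appendix E: Proof of Theorem 2

We decompose the sequences $a$ and $b$ into chains. Put $\kappa=k_2+1$.

Form a multiset of positive integers, called *lengths*, in which exactly $a(u)$ members are at least $u$. The lengths sum to $p$, and those below $u$ sum to $r_A(u)-u\,a(u)$. Tile $[0,p]$ by intervals of these lengths in increasing order, and let $\alpha(\mu)$ be the length of the tile containing $\mu$. Define $\beta(\mu)$ from $b$ in the same way, using decreasing order. Set
$$X(\mu)=\int_0^\mu\frac1\beta,\qquad Y(\mu)=n_1-\int_\mu^p\frac1\alpha.$$
Both functions are strictly increasing and piecewise linear, with $0=X(0)\le Y(0)$ and $X(p)\le Y(p)=n_1$.

Away from the endpoints of tiles, we claim that
$$\alpha(\mu)+\beta(\mu)\le\kappa,\qquad\alpha(\mu)+\beta(\mu')\le v\ \text{ if }Y(\mu)=X(\mu').\tag{11}$$
If the first inequality failed, we could choose positive integers $u\le\alpha(\mu)$ and $u'\le\beta(\mu)$ with sum $k_2+2$. The brackets in (8) would then be less than $\mu$ and $p-\mu$, a contradiction. The second follows from (7), because $a(\alpha(\mu))>n_1-Y(\mu)$ and $b(\beta(\mu'))>X(\mu')$.

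We next show that an interval $I=[c,d]\subseteq[0,p]$ satisfies
$$d-c\le\kappa F(v/\kappa)\big(Y(d)-X(c)\big)\tag{12}$$
in each of two cases.

*Case 1: $X=Y$ at both ends.* Integrate $\alpha(Y^{-1}(y))+\beta(X^{-1}(y))\le v$ over $[X(c),Y(d)]$. This gives $2(d-c)\le v(Y(d)-X(c))$, and (12) follows from $F(g)\ge g/2$.

*Case 2: $X<Y$ in the interior.* By shrinking $I$ and taking a limit, we may assume $X<Y$ on all of $I$. Call $\mu'\in I$ the successor of $\mu\in I$ if $X(\mu')=Y(\mu)$. The difference $\mu'-\mu$ is bounded below by a positive constant. Thus $I$ is partitioned into maximal successor sequences $\mu_1<\dots<\mu_m$ of bounded length.

Apart from finitely many exceptions, these sequences fall into finitely many one-parameter families on which $m$ and the numbers $\alpha_j=\alpha(\mu_j)/\kappa$ and $\beta_j=\beta(\mu_j)/\kappa$ are constant. By (11), these numbers form a $(v/\kappa)$-chain.

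In one family, let $X(\mu_1)$ sweep an interval of length $\Delta$. By induction on $j$, the point $\mu_j$ sweeps length $\kappa\Delta z_j\alpha_j$, and $Y(\mu_j)$ sweeps length $\Delta z_j$. By (6), the family covers a part of $I$ of length at most
$$\kappa F(v/\kappa)\,\Delta\sum_{j=0}^mz_j.$$
Maximality gives $X(\mu_1)\notin Y(I)$. Hence the intervals swept by $X(\mu_1)$ and by the $Y(\mu_j)$, over all families, are disjoint subsets of $[X(c),Y(d)]$. Summing over the families proves (12).

Finally, cut $[0,p]$ at the first and last points where $X=Y$, if there are any. Each piece falls under one of the two cases, and the bounds (12) telescope to
$$p\le n_1(k_2+1)\,F\Big(\frac{v}{k_2+1}\Big).$$
Divide by $k_1k_2$, let $k_2\to\infty$, and use the continuity of $F$. ∎
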